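\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage{times}
\numberwithin{equation}{section}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\Dh}{\mathscr{D}(h)}
\newcommand{\Int}{\operatorname{int}}

\begin{document}
\title{A short proof of the maximum principle for state-constrained
Navier--Stokes control under a Slater condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\hrule
\begin{abstract}
We give a short proof of H.~Liu's maximum principle for optimal strong solutions
of the 2-D and 3-D Navier--Stokes equations with a convex state constraint at
every time. One argument covers constraints in $L^2$ and in $H^1$. We assume the
linearized Slater condition in the form that Liu's proof uses: the Slater
trajectory keeps a uniform distance from the boundary, and its control has finite
cost. The original statement omits these two requirements, and an example shows
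that it is false without either one.
\end{abstract}
\hrule

\section{Introduction}
This paper concerns the problem
\[
(\mathbf P)\qquad \textbf{Minimize}\quad
F(y,u)=\frac12\int_0^T|\CC(y(t)-y^0(t))|^2dt+\int_0^Th(u(t))\,dt
\]
subject to the Navier--Stokes equations and a state constraint,
\begin{gather}
y'+\nu Ay+B(y)=Du+f,\qquad y(0)=y_0,\label{ns}\\
y(t)\in K\qquad\forall t\in[0,T].\label{sc}
\end{gather}
The fluid has viscosity $\nu>0$ and fills a smooth bounded domain
$\Omega\subset\mathbb R^N$, $N=2$ or $3$. The control $u$ belongs to
$L^2(0,T;U)$, where $U$ is a Hilbert space.

The notation is the usual one. We put
\[
H=\{y\in L^2(\Omega)^N;\ \nabla\cdot y=0,\ y\cdot\mathbf n=0\text{ on }\partial\Omega\},
\qquad V=H\cap H^1_0(\Omega)^N .
\]
The space $H$ has norm $|\cdot|$ and scalar product $\langle\cdot,\cdot\rangle$,
and $V$ has norm $\|y\|=|\nabla y|$. We identify $H$ with its dual and use the same
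brackets for the pairing of $V'$ with $V$. If $P$ is the orthogonal projection
onto $H$, then $A=-P\Delta$ on $D(A)=H^2(\Omega)^N\cap V$, and
\[
B(y,z)=P[(y\cdot\nabla)z],\qquad B(y)=B(y,y),\qquad B'(y)z=B(y,z)+B(z,y).
\]
Let $Y_t=W^{1,2}(t,T;H)\cap L^2(t,T;D(A))$. A pair $(y,u)$ is \emph{admissible}
if $y\in Y_0$ and \eqref{ns}, \eqref{sc} hold. It is \emph{optimal} if, in addition,
its cost is finite and minimal among admissible pairs. Minimality in a
neighbourhood in $Y_0\times L^2(0,T;U)$ would be enough.

Maximum principles for fluids with state constraints were obtained in
\cite{FS,W,WW}. For problem (P) the result is due to Liu
\cite[Theorems 2 and 3]{Liu}, who treats $K\subset H$ and $K\subset V$ in turn.
(All references to \cite{Liu} are to the arXiv version. Its separate theorem on
the existence of optimal pairs is neither used nor reproved here.) Liu regularizes
$h$ and the constraint and solves the regularized problems. Uniform estimates and
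compactness then give limits of the states, the linearized states, the evolution
operators, the multipliers and the adjoint states. A second established method
differentiates the control-to-state map, as in \cite{CC}, applies an abstract
multiplier theorem \cite{AR,Ca}, and interprets an adjoint equation with measure
data. It is carried out in \cite{LVW} for the Stokes equations with one scalar
constraint at each time. For semilinear evolution equations with an inward
pointing condition, a proof based on neighbouring feasible trajectories is given
in \cite{FMM}.

Our proof is closest to the second method, and its plan of linearizing and then
separating two convex sets goes back to Dubovitskii and Milyutin \cite{DM}. The
contribution is to carry out this plan for (P) with very little. The only estimate
of the nonlinearity is \eqref{B} below, and the only equations solved run forward
in time. The adjoint state is the Riesz representative of a functional on
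$L^2(0,T;H)$. One test function, a form of needle variation, gives both its mild
formula and its $L^\infty$ bound. Thus we need no approximating problem,
compactness argument, differentiability theorem or multiplier theorem, and no
theory of equations with $L^1$ or measure data. Three assumptions of \cite{Liu}
also disappear: the coercivity of $h$, the condition $D\in L(U,V)$ when
$K\subset V$, and, in 3-D, the bound on the controls with the accompanying
restriction on $T$. The Slater condition is discussed in Remark~1.

Section 2 solves the linearized and the perturbed state equations. Section 3
proves the maximum principle. Section 4 contains examples, including the one that
fixes the form of the Slater condition.

From now on $E$ is either $H$ or $V$, and we assume:

\smallskip\noindent
(i) $K$ is a closed convex subset of $E$ with nonempty interior in $E$;\\
(ii) $\CC\in L(V,H)$, $D\in L(U,H)$, $y_0\in V$, and $f,\ \CC y^0\in L^2(0,T;H)$;\\
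(iii) $h:U\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous.

\smallskip
Since $h$ has a continuous affine minorant, $\Phi(v)=\int_0^Th(v)\,dt$ is well
defined in $(-\infty,+\infty]$ for $v\in L^2(0,T;U)$. We put
\[
\Dh=\{v;\ \Phi(v)<+\infty\},\qquad
\KK=\{x\in C([0,T];E);\ x(t)\in K\ \ \forall t\}.
\]

We use the following facts about the Stokes operator (see \cite{Te}). One has
$\|y\|_{H^2}\le C|Ay|$. The space $Y_t$ embeds in $C([t,T];V)$, and
$(\|z\|^2)'=2\langle z',Az\rangle$ for $z\in Y_t$. The map
$z\mapsto(z'+\nu Az,z(t))$ is an isomorphism of $Y_t$ onto $L^2(t,T;H)\times V$.
H\"older's inequality and the embeddings $H^2\subset L^\infty$, $H^1\subset L^4$ give
\begin{equation}\label{B}
|B(y,z)|+|B(z,y)|\le C|Ay|\,\|z\|,\qquad y\in D(A),\ z\in V.
\end{equation}

We also use the Riesz--Singer representation theorem (see \cite{He}, and \cite{DU}
for the Radon--Nikodym property of Hilbert spaces). Every continuous linear
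functional on $C([0,T];E)$ has the form
\begin{equation}\label{riesz}
\mu(x)=\int_{[0,T]}\langle\eta(t),x(t)\rangle\,dm(t)=\int_0^T\langle d\omega(t),x(t)\rangle .
\end{equation}
Here $m$ is a finite positive Borel measure and $\eta\in L^1(m;E')$. The function
$\omega\in BV(0,T;E')$ is given by $\omega(0)=0$ and $\omega(t)=\int_{[0,t]}\eta\,dm$
for $t>0$.

\section{Existence results}
Fix a solution $(y^*,u^*)\in Y_0\times L^2(0,T;U)$ of \eqref{ns}, and put
\[
Lz=z'+\nu Az+B'(y^*)z,\qquad W=\{w\in Y_0;\ w(0)=0\}.
\]

\noindent{\bf Lemma 1.} \emph{For $0\le t<T$, the map $z\mapsto(Lz,z(t))$ is an
isomorphism of $Y_t$ onto $L^2(t,T;H)\times V$. The solution $z(s)=S(s,t)\xi$ of
$Lz=0$, $z(t)=\xi\in V$, satisfies}
\begin{equation}\label{S}
\|z\|_{C([t,T];E)}+\|z\|_{L^2(t,T;V)}\le C\|\xi\|_E ,
\end{equation}
\emph{with $C$ independent of $t$ and $\xi$.}

\medskip\noindent{\bf Proof.}
By \eqref{B}, $|B'(y^*)z|\le k\|z\|$ with $k=C|Ay^*|\in L^2(0,T)$. Let $z\in Y_t$,
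$\sigma\in[0,1]$ and $g=z'+\nu Az+\sigma B'(y^*)z$. Multiplication by $Az$ gives
\begin{equation}\label{en}
(\|z\|^2)'+\nu|Az|^2\le\frac2\nu\left(k^2\|z\|^2+|g|^2\right).
\end{equation}
Gronwall's inequality and the equation yield
$\|z\|_{Y_t}\le C(\|g\|_{L^2(t,T;H)}+\|z(t)\|)$, uniformly in $\sigma$. The bounded
operator $z\mapsto(g,z(t))$ is affine in $\sigma$ and is an isomorphism for
$\sigma=0$. By the method of continuity \cite[Theorem 5.2]{GT} it is one for
$\sigma=1$.

Now let $\sigma=1$ and $g=0$. For $E=V$, \eqref{S} follows from \eqref{en}. For
$E=H$, multiply by $z$ instead to get
$(|z|^2)'+\nu\|z\|^2\le\nu^{-1}k^2|z|^2$, and apply Gronwall's inequality.
\hfill$\square$

\medskip
Thus $S(s,t)$ extends to a bounded operator on $E$, and $L:W\to L^2(0,T;H)$ is an
isomorphism. For $v\in L^2(0,T;U)$ we write
\[
w_v=L^{-1}D(v-u^*)\in W .
\]
The next lemma is the familiar contraction argument for small data (cf.~\cite{FK}).

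\medskip\noindent{\bf Lemma 2.} \emph{Let $v\in L^2(0,T;U)$. For small
$\varepsilon>0$, equation \eqref{ns} with control $u^*+\varepsilon(v-u^*)$ has a
solution $y^*+\varepsilon w^\varepsilon$, where $w^\varepsilon\to w_v$ in $W$ as
$\varepsilon\to0$.}

\medskip\noindent{\bf Proof.}
As $B$ is quadratic, the equation for $w^\varepsilon$ is
$w=w_v-\varepsilon L^{-1}B(w,w)$. By \eqref{B} and Lemma 1, the bilinear map
$L^{-1}B:W\times W\to W$ has a finite norm $c$. Let $R=\|w_v\|_W+1$. If
$2\varepsilon cR^2<1$, the right-hand side is a contraction of the ball
$\|w\|_W\le R$ into itself. Its fixed point lies within $\varepsilon cR^2$ of
$w_v$. \hfill$\square$

\section{The maximum principle}
Let $(y^*,u^*)$ be an optimal pair. The linearized Slater condition reads:

\smallskip\noindent
(iv) There are $\tilde u\in\Dh$ and $\rho>0$ such that, for $t$ in a dense subset
of $[0,T]$, the set $K$ contains the ball of $E$ with radius $\rho$ and centre
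$\tilde z(t)$, where
\begin{equation}\label{lin}
\tilde z'+\nu A\tilde z+B'(y^*)\tilde z=B(y^*)+D\tilde u+f,\qquad\tilde z(0)=y_0 .
\end{equation}

\noindent{\bf Theorem 1.} \emph{Let $E=H$ or $E=V$, let $(y^*,u^*)$ be an optimal
pair for (P), and assume (i)--(iv). Then there are
$p\in L^\infty(0,T;E')\cap L^2(0,T;H)$ and $\omega\in BV(0,T;E')$ such that}
\begin{gather}
D^*p(t)\in\partial h(u^*(t))\qquad\text{a.e. in }(0,T),\label{max}\\
p(t)=-\int_t^TS(s,t)^*\CC^*\CC(y^*(s)-y^0(s))\,ds-\int_{(t,T]}S(s,t)^*d\omega(s),\label{adj}\\
\int_0^T\langle d\omega(t),y^*(t)-x(t)\rangle\ge0\qquad\forall x\in\KK.\label{nor}
\end{gather}

The integrals in \eqref{adj} are weak integrals in $E'$; see \eqref{mild}. The
formula is the mild form of
\[
p'=\nu Ap+B'(y^*)^*p+\CC^*\CC(y^*-y^0)+d\omega,\qquad p(T)=0 .
\]
The cases $E=H$ and $E=V$ give Theorems 2 and 3 of \cite{Liu}, where $S(s,t)^*$ is
written $U(s,t)$.

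\medskip\noindent{\bf Remark 1.} The hypothesis printed in \cite{Liu} asks only
that $\tilde u\in L^2(0,T;U)$ and that $\tilde z(t)\in\Int K$ on a dense set. The
proof there uses (iv): it takes a radius independent of $t$ at the start of its
Step~2, and its estimate (3.37) needs $\Phi(\tilde u)<+\infty$. Example~2 shows that
the conclusion fails if either requirement is removed. Remark~2 records what holds
without (iv).

\medskip\noindent{\bf Proof of Theorem 1.}
For $w\in W$ and $v\in\Dh$ put
\[
\ell(w)=\int_0^T\langle\CC(y^*-y^0),\CC w\rangle\,dt,\qquad
j(v)=\ell(w_v)+\Phi(v)-\Phi(u^*).
\]
The map $v\mapsto w_v$ is affine, so $j$ is convex. Since
$Ly^*=B(y^*)+Du^*+f$, we have $\tilde z=y^*+w_{\tilde u}$. Since $\tilde z$ is
continuous and $K$ is closed, the inclusion in (iv) holds for every $t$. Hence
$y^*+w_{\tilde u}\in\Int\KK$.

\medskip\noindent{\bf Step 1} (linearization). We claim that
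\begin{equation}\label{first}
v\in\Dh,\quad y^*+w_v\in\Int\KK\quad\Longrightarrow\quad j(v)\ge0 .
\end{equation}
Take $w^\varepsilon$ from Lemma 2. For small $\varepsilon$ we have
$y^*+w^\varepsilon\in\KK$, and so $y^*+\varepsilon w^\varepsilon\in\KK$ by convexity.
The pair in Lemma 2 is therefore admissible. Optimality and the convexity of $\Phi$
give
\[
0\le\varepsilon\ell(w^\varepsilon)+\frac{\varepsilon^2}2\int_0^T|\CC w^\varepsilon|^2dt
+\varepsilon\bigl(\Phi(v)-\Phi(u^*)\bigr).
\]
Divide by $\varepsilon$ and let $\varepsilon\to0$.

\medskip\noindent{\bf Step 2} (the multiplier). By \eqref{first}, the convex sets
\[
\mathcal A=\{(w_v,r);\ v\in\Dh,\ r\ge j(v)\},\qquad
\mathcal B=(\Int\KK-y^*)\times(-\infty,0)
\]
are disjoint in $C([0,T];E)\times\mathbb R$. The set $\mathcal B$ is open and
nonempty. The origin belongs to $\mathcal A$ and to
$\overline{\mathcal B}=(\KK-y^*)\times(-\infty,0]$. By the Hahn--Banach theorem,
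some continuous linear functional $(x,r)\mapsto\mu(x)+\lambda r$ is negative on
$\mathcal B$ and nonnegative on $\mathcal A$.

This functional is nonpositive on $\overline{\mathcal B}$, so $\lambda\ge0$ and
$\mu(x-y^*)\le0$ for $x\in\KK$. If $\lambda$ were zero, $\mu(w_{\tilde u})$ would be
both negative and nonnegative. We may thus take $\lambda=1$. Representing $\mu$ by
\eqref{riesz}, we obtain \eqref{nor} and
\begin{equation}\label{lag}
\mu(w_v)+j(v)\ge0\qquad\forall v\in\Dh.
\end{equation}

\noindent{\bf Step 3} (the maximum condition). The functional
$(\ell+\mu)\circ L^{-1}$ is continuous on $L^2(0,T;H)$. So there is
$p\in L^2(0,T;H)$ with
\begin{equation}\label{p}
\int_0^T\langle p,Lw\rangle\,dt=-\ell(w)-\mu(w)\qquad\forall w\in W,
\end{equation}
and \eqref{lag} becomes
\begin{equation}\label{int}
\int_0^T\langle D^*p,v-u^*\rangle_U\,dt\le\Phi(v)-\Phi(u^*)\qquad\forall v\in\Dh.
\end{equation}
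We localize this by the standard resolvent argument (cf.~\cite{Br}). Let
$v(t)=(1+\partial h)^{-1}(u^*(t)+D^*p(t))$. The resolvent is everywhere defined and
nonexpansive, so $v\in L^2(0,T;U)$. From $u^*+D^*p-v\in\partial h(v)$ we get
\[
|v-u^*|_U^2\le\langle D^*p,v-u^*\rangle_U-h(v)+h(u^*)\qquad\text{a.e.}
\]
This shows that $v\in\Dh$. By \eqref{int} the right-hand side has nonpositive
integral. Hence $v=u^*$, which is \eqref{max}.

\medskip\noindent{\bf Step 4} (the formula for $p$). Let $t\in(0,T)$ be a Lebesgue
point of $p$, let $\xi\in V$, and put $z=S(\cdot,t)\xi$. For $0<\varepsilon<T-t$
define
\[
w(s)=0\quad(s\le t),\qquad
w(s)=\min\{1,(s-t)/\varepsilon\}\,z(s)\quad(s>t).
\]
Then $w\in W$, and $Lw$ equals $z/\varepsilon$ on $(t,t+\varepsilon)$ and zero
elsewhere. Insert $w$ in \eqref{p} and let $\varepsilon\to0$. The continuity of $z$
on the left and dominated convergence on the right give
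\begin{equation}\label{mild}
\langle p(t),\xi\rangle=-\int_t^T\langle\CC(y^*-y^0)(s),\CC S(s,t)\xi\rangle\,ds
-\int_{(t,T]}\langle d\omega(s),S(s,t)\xi\rangle .
\end{equation}
By \eqref{S}, the right-hand side is bounded in modulus by $C\|\xi\|_E$, for every
$t$. Thus $p\in L^\infty(0,T;E')$ and \eqref{adj} holds a.e. It holds for every $t$
once $p$ is redefined on a null set. \hfill$\square$

\medskip\noindent{\bf Remark 2.} Condition (iv) served only to exclude
$\lambda=0$, since $\Int\KK\ne\emptyset$ by (i). Without (iv), replace $\ell$ by
$\lambda\ell$ in \eqref{p}. The same proof gives $\lambda\ge0$, $\omega$ and $p$ with
$(\lambda,d\omega)\ne0$. They satisfy \eqref{nor}, \eqref{adj} and \eqref{int}, with
the first integral in \eqref{adj} and the right-hand side of \eqref{int} multiplied
by $\lambda$.

\medskip
The description of the multiplier in \cite[Corollary 1]{Liu} also has a short
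proof. Let $N_K(y)\subset E'$ be the normal cone to $K$ at $y$, and let
$d\omega=\omega_a\,dt+d\omega_s$ be the Lebesgue decomposition of
$d\omega=\eta\,dm$.

\medskip\noindent{\bf Corollary 1.} \emph{Under the assumptions of Theorem 1,
$\eta(t)\in N_K(y^*(t))$ for $m$-a.e.\ $t$. Consequently
$\omega_a(t)\in N_K(y^*(t))$ a.e., and \eqref{nor} holds with $d\omega_s$ in place of
$d\omega$.}

\medskip\noindent{\bf Proof.}
Let $\xi\in K$ and let $\theta:[0,T]\to[0,1]$ be continuous. Taking
$x=y^*+\theta(\xi-y^*)$ in \eqref{nor} gives
$\int\theta\langle\eta,y^*-\xi\rangle\,dm\ge0$. As $\theta$ is arbitrary,
$\langle\eta,y^*-\xi\rangle\ge0$ $m$-a.e. Letting $\xi$ run through a countable
dense subset of $K$ proves the first assertion. For the others, write
$dm=m_a\,dt+dm_s$; then $\omega_a=m_a\eta$ and $d\omega_s=\eta\,dm_s$.
\hfill$\square$

\section{Examples}
{\bf Example 1} (energy and enstrophy bounds, as in \cite{Liu}). Let
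$K=\{y\in E;\ \|y\|_E\le r\}$ with $r>0$. For $E=H$ this bounds the kinetic energy.
For $E=V$ it bounds the enstrophy, because $|\nabla\times y|=\|y\|$ on $V$. If (iv)
holds at an optimal pair, Corollary~1 gives $d\omega=y^*d\kappa$ in the first case
and $d\omega=Ay^*d\kappa$ in the second. Here $\kappa$ is a finite nonnegative
measure carried by $\{t;\ \|y^*(t)\|_E=r\}$.

\medskip\noindent{\bf Example 2} (both requirements in (iv) are needed). Let $N=2$
or $3$, and $E=H$ or $V$. Take a Stokes eigenfunction $\phi$, with
$A\phi=\alpha\phi$ and $|\phi|=1$; it is smooth on $\overline\Omega$. Put
$U=\mathbb R$, $Du=u\phi$, $\CC=0$, $y^0=0$, and
\begin{gather*}
y^*(t)=-e^{-\nu\alpha t}\phi,\qquad y_0=-\phi,\qquad f=B(y^*),\\
K=\{y\in E;\ \langle y,\phi\rangle\le-e^{-\nu\alpha T}\},\qquad
h(u)=\begin{cases}-\sqrt u,&0\le u\le1,\\ +\infty,&\text{otherwise.}\end{cases}
\end{gather*}
The pair $(y^*,0)$ is admissible, with $y^*(t)\in\Int K$ for $t<T$ and
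$y^*(T)\in\partial K$. Conditions (i)--(iii) hold. So do the additional assumptions
of \cite{Liu}: $h(u)\ge u^2-2$, $D\in L(U,V)$, $\Dh$ is bounded, and $T$ may be
taken as small as desired below.

Suppose that $T\le1$, $|u|\le1$, $\sigma\in\{0,1\}$, and that $w\in W$ solves
$Lw+\sigma B(w)=u\phi$. Recall that $\langle B(y,z),x\rangle=-\langle B(y,x),z\rangle$.
Multiplication by $w$ gives $\frac12(|w|^2)'\le C|w|^2+|u||w|$, so that
$|w(t)|\le C\int_0^t|u|\,ds\le C$. Multiplication by $\phi$ gives
\[
\langle w,\phi\rangle'-u=-\nu\alpha\langle w,\phi\rangle
+\langle B(y^*+\sigma w,\phi),w\rangle-\langle B(w,y^*),\phi\rangle ,
\]
and the right-hand side is at most $C|w|$ in modulus. Therefore
\begin{equation}\label{ex}
\Bigl|\langle w(t),\phi\rangle-\int_0^tu\,ds\Bigr|\le C_1t\int_0^t|u|\,ds ,
\end{equation}
with $C_1$ independent of $u$ and $T$. Fix $T\le1$ with $C_1T<1$.

Let $(y^*+w,u)$ be admissible with finite cost. Then $0\le u\le1$ and
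$\langle w(T),\phi\rangle\le0$. By \eqref{ex} with $\sigma=1$ we get $u=0$, and then
$w=0$. Hence $(y^*,0)$ is optimal. But $\partial h(0)=\emptyset$, so \eqref{max} is
impossible. Nevertheless \eqref{lin} has the following two solutions.

\smallskip\noindent
(a) For $\tilde u=0$, the control has finite cost and $\tilde z(t)=y^*(t)\in\Int K$
on the dense set $[0,T)$. Only the common radius $\rho$ is missing.

\smallskip\noindent
(b) For $\tilde u=-1$, \eqref{ex} with $\sigma=0$ gives
$\langle\tilde z(t)-y^*(t),\phi\rangle<0$ for $t>0$. So $\tilde z(t)\in\Int K$ on all
of $[0,T]$, with a common radius by compactness. Only the condition
$\tilde u\in\Dh$ is missing.

\end{document}
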